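# Continual Observation of Join-Project Queries under Differential Privacy: A Dichotomy for Self-Join-Free and Equal-Arity Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a static database, the number of distinct answers to a join-project query can be released under differential privacy with an error that is nearly optimal in a neighborhood of the given instance. We ask for which queries this accuracy can be maintained at every step of an insertion-only stream. Under $(\varepsilon,\delta)$-differential privacy, we settle the question for all self-join-free conjunctive queries, and for all conjunctive queries whose private relations have the same arity, self-joins included. Atoms are assumed to contain no constants or repeated variables.

The answer is a dichotomy governed by a syntactic condition that we call *tameness*. Every tame query has a polynomial-time mechanism that, at every step of an infinite stream, matches the static guarantee for the *current* instance, up to polylogarithmic factors in the error and in the radius of the neighborhood. In particular, its error falls again when new tuples make the instance less sensitive. For every minimal query in the two classes that is not tame, a loss polynomial in the stream length is unavoidable.

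## 1 INTRODUCTION

In continual observation [5, 12], a database grows by one tuple per step, and a differentially private (DP) mechanism must estimate a query $Q$ on the current instance $\mathbf I^{(t)}$ at every time $t$. Dong, Chen, Luo, Shi, and Yi [9] gave such a mechanism for the size of an arbitrary join. Its error is polynomial in the maximum frequencies of $\mathbf I^{(t)}$. Static mechanisms can be far more accurate [10, 14], and [9] left open how to match them.

The general question is for which queries continual observation is as accurate as a single release. We study it for join-project queries, that is, `COUNT DISTINCT` over a join. The static benchmark is the *downward sensitivity* $\mathrm{DS}^{(\rho)}(\mathbf I)$, the largest decrease in $Q(\mathbf I)$ caused by deleting at most $\rho$ private tuples, for polylogarithmic $\rho$ (Section 3.3).

Projection changes the problem. Without it, the influence of a tuple only grows, which is the supermodularity used in [9]. With it, a new tuple can make an old one redundant. Consider

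$$|\pi_{A,C}(R(A,B)\bowtie S(A,C))|. \tag{1}$$

A value of $A$ with one $R$-tuple and many $S$-tuples makes $\mathrm{DS}^{(\rho)}$ large, and $\rho$ further $R$-tuples make it small again. This can happen polynomially many times, so a threshold that only doubles cannot follow the benchmark.

**Our contributions.** Call a variable *hidden* if it is projected away, and call an atom *plain* if it has no hidden variable. The other atoms fall into *blocks*, the connected components under sharing a hidden variable. The *boundary* $\partial\mathcal C$ of a block $\mathcal C$ is the set of output variables occurring in it.

**Definition 1.1.** A private atom $\alpha$ is *guarded* if some private plain atom has all its variables in $\mathrm{var}(\alpha)$. It is *spanning* if it lies in a block $\mathcal C$ with $\partial\mathcal C\subseteq\mathrm{var}(\alpha)$. A query is *tame* if each private atom is guarded or spanning.

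The following theorems concern insertion-only streams, and queries whose atoms have no constants or repeated variables. Implicit constants depend on the query, and $n$ is its number of atoms.

**Theorem 1.2.** *Let $Q$ be tame, let $\varepsilon,\delta,\beta\in(0,1)$, and put $L_t=\log(4t/(\delta\beta))$. There is an $(\varepsilon,\delta)$-DP mechanism such that on every infinite stream, with probability at least $1-\beta$, for all $t$,*

$$|\widetilde Q_t-Q(\mathbf I^{(t)})|\le \frac{L_t^{O(1)}}{\varepsilon^{n}}\Big(1+\mathrm{DS}^{(\rho_t)}(\mathbf I^{(t)})\Big),\qquad \rho_t=O(L_t^3/\varepsilon).$$

*Step $t$ takes time polynomial in $t$, $L_t$, and $1/\varepsilon$.*

**Theorem 1.3.** *Let $Q$ be minimal and not tame. Suppose that $Q$ is self-join-free, or that its private atoms all have the same arity. There is $c>0$ such that, for all large $T$, no $(1,0.1)$-DP mechanism achieves, on every stream of length $T$ and with probability at least $0.9$,*

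$$|\widetilde Q_t-Q(\mathbf I^{(t)})|\le T^{c}\Big(1+\mathrm{DS}^{(T^c)}(\mathbf I^{(t)})\Big)\quad\text{for all }t\le T.$$

Every query is equivalent to a minimal subquery [6], so the theorems classify both classes completely. The second class contains all queries with a single private relation, such as queries on a graph with private edges. Table 1 gives examples. Its last two rows show that joining more private relations can make a query easier relative to its benchmark.

| Answers counted | Tame? | Loss relative to the static benchmark |
|---|---|---|
| Any join without projection | yes | polylogarithmic |
| $\pi_{A,C}(R(A,B)\bowtie S(A,C))$ | yes | polylogarithmic |
| $\pi_{A}(R(A,B)\bowtie S(B))$ | no | polynomial |
| $\pi_A(E(A,B)\bowtie E(B,C)\bowtie E(C,A))$ | no | polynomial |
| $\pi_{A,C}(R(A,B)\bowtie S(B,C))$ | no | polynomial |
| $\pi_{A,C}(U(A)\bowtie R(A,B)\bowtie S(B,C)\bowtie V(C))$ | yes | polylogarithmic |

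*Table 1. Examples of the dichotomy, with all relations private.*

**Technical highlight.** The obvious clipping rule accepts a join result unless one of its participants has used up its quota. This rule is unstable, because one change can start an arbitrarily long cascade (see [9, Example 5.1]). We show that its *expectation over a sparse random sample* is stable at the times when the sample rarely needs clipping.

The reason is that a cascade of length $s$ requires $\Omega(s)$ disjoint quota violations. Their probability decays faster than the number of possible cascades grows. This bounds the quadratic variation of a tuple's influence over all such times together, whatever happens between them. The mechanism can therefore suspend and resume a clipping threshold any number of times at no further privacy cost.

**Paper organization.** Sections 2 and 3 cover related work and preliminaries. Section 4 reduces tame queries to a hypergraph problem, which Section 5 solves. Section 6 completes the proof of Theorem 1.2. Section 7 proves Theorem 1.3, and Section 8 lists open problems.

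## 2 RELATED WORK

In the static setting, R2T [10] attains downward-sensitivity error for joins, and the shifted inverse mechanism [14] does so for general monotone queries. We borrow from R2T the idea of taking the maximum of underestimates over geometric thresholds.

Under continual observation, instance-specific error was obtained for user-level counting in [11] and for joins in [9]. Jain, Smith, and Wagaman [18] combine greedy degree clipping with a private safety test for node-DP graph statistics. Their mechanism stops once the test fails. Aden-Ali et al. [1] stabilize greedy clipping on graphs by randomizing each vertex's cutoff. These are the closest precedents for our mechanism. To our knowledge, none of them classifies join-project queries or follows a sensitivity that repeatedly rises and falls.

Polynomial gaps between static and continual release are known for particular problems [17]. These include distinct counting with deletions [16] and several insertion-only graph problems [2]. Like [16], our lower bound encodes inner products and applies a reconstruction attack [8], here in the Hadamard form of Dwork and Yekhanin [21]. What is new is an encoding for every non-tame query in our classes that keeps the downward sensitivity small.

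The two parts of Definition 1.1 resemble domination in resilience [15] and head domination in deletion propagation [19]. Those works classify computational complexity, whereas Theorem 1.3 is information-theoretic. Our locality argument is in the spirit of disagreement percolation [4].

## 3 PRELIMINARIES

### 3.1 Notation

A query has the form

$$Q=|\pi_{\mathbf y}(R_1(\mathbf x_1)\bowtie\cdots\bowtie R_n(\mathbf x_n))|,$$

where the atoms are distinct and each $\mathbf x_i$ is a nonempty list of distinct variables. Each relation is declared *private* or *public*. The query is *self-join-free* if no relation name repeats.

A *witness* is an assignment to all variables that maps every atom to a tuple of the instance. Its restriction to $\mathbf y$ is an *answer*. An *endomorphism* is a map on variables that fixes $\mathbf y$ pointwise and sends atoms to atoms. The query is *minimal* if every endomorphism is bijective.

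A stream brings one new tuple, or the dummy $\perp$, at each step. Two streams are *neighbors* if they differ at one step, where one has a private tuple and the other has $\perp$. As in [9], streams are fixed in advance and the query size is a constant.

### 3.2 Differential Privacy

Write $X\approx_{\varepsilon,\delta}X'$ if $\Pr[X\in Y]\le e^\varepsilon\Pr[X'\in Y]+\delta$ for all events $Y$, and symmetrically. A mechanism is $(\varepsilon,\delta)$-DP if its entire output sequences on neighboring streams satisfy this relation.

We use post-processing, basic composition, and group privacy [13]. Also, changing each of $X,X'$ by at most $\theta$ in total variation adds at most $(1+e^\varepsilon)\theta$ to $\delta$.

### 3.3 DP Mechanisms in the Static Setting

Define $\mathrm{DS}^{(\rho)}(\mathbf I)=\max_S\big(Q(\mathbf I)-Q(\mathbf I\setminus S)\big)$, over sets $S$ of at most $\rho$ private tuples.

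If $Q\le M$, the mechanism of [14] has error at most $\mathrm{DS}^{(\rho)}(\mathbf I)$ with probability $1-\beta$, where $\rho=O(\varepsilon^{-1}\log(M/\beta))$. Conversely, deleting a maximizing set one tuple at a time exhibits two neighbors whose counts differ by at least $\mathrm{DS}^{(\rho)}(\mathbf I)/\rho$. Every $(1,0.1)$-DP mechanism errs by half this amount on one of them with constant probability. So the benchmark is optimal in this neighborhood of $\mathbf I$, up to a factor $O(\rho)$.

We also use the sparse vector technique (SVT) [13]. Let $f_1,f_2,\dots$ have sensitivity 1, let $\nu_0\sim\mathrm{Lap}(4/\varepsilon)$, and let $\nu_t\sim\mathrm{Lap}(8/\varepsilon)$, all independent. Then the first $t$ with $f_t+\nu_t\ge h+\nu_0$ is $(\varepsilon/2)$-DP.

### 3.4 Binary Mechanism

For $\mathcal T\subseteq[T]$, define the seminorm

$$V_{\mathcal T}(d)=\max_{t_1<\dots<t_m\in\mathcal T}\Big(\sum_{i=1}^m(d_{t_i}-d_{t_{i-1}})^2\Big)^{1/2},\qquad t_0=0,\ d_0=0.$$

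**Lemma 3.1.** *Let $T\ge2$ be a power of two and $\varepsilon_0,\delta_0\in(0,1)$. There are a random sequence $(Z_t)_{t\le T}$ and $1\le\gamma=O(\varepsilon_0^{-1}\log^2(T/\delta_0))$ such that:*

1. *$\max_t|Z_t|\le\gamma$ with probability at least $1-\delta_0$;*
2. *for every $\mathcal T$, if $V_{\mathcal T}(a-a')\le\lambda$, then $(a_t+\lambda Z_t)_{t\in\mathcal T}\approx_{\varepsilon_0,\delta_0}(a'_t+\lambda Z_t)_{t\in\mathcal T}$.*

*Proof.* Let $\ell=\log_2T+1$. Give each dyadic interval an independent centered Gaussian of variance $2\ell\ln(2/\delta_0)/\varepsilon_0^2$. Let $Z_t$ be the sum over the dyadic decomposition of $[1,t]$. Part 1 follows from the Gaussian tail bound.

For part 2, extend $d=a-a'$ from $\mathcal T$ to $[T]$ by repeating its latest value, starting from 0. Adding $d$ is the same as adding $d_j-d_{i-1}$ to the noise of every dyadic interval $[i,j]$. These shifts have $\ell_2$ norm at most $\lambda$ on each of the $\ell$ levels. The guarantee of the Gaussian mechanism [13] gives the claim. □

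## 4 THE STRUCTURE OF TAME QUERIES

In Sections 4 and 5, $Q$ is tame and self-join-free, and the horizon $T\ge2$ is a known power of two. We allow one insertion *per relation* at each step, and neighbors differ by one private tuple. There are at most $M=T^n$ answers. We assume that some atom is private, since otherwise $Q$ can be released exactly. Put

$$J=\log_2M+1,\qquad\varepsilon_0=\varepsilon/(4J),\qquad\delta_0=\min(\delta,\beta)/(100J).$$

### 4.1 Answers as Hyperedges

Call a block *local* if it has a private atom and all its private atoms are spanning.

Every private atom outside the local blocks is guarded. Indeed, a plain one guards itself. A non-local block $\mathcal C$ with a private atom contains a private atom that is not spanning, and is therefore guarded. The variables of its guard lie in $\partial\mathcal C$, so this guard also guards all spanning atoms of $\mathcal C$.

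A *slot* is a private plain atom or a local block. Its *key* is the variable set of the atom or the boundary of the block. Let $k$ be the number of slots, so $1\le k\le n$. A *vertex* is a slot together with a value of its key. Each answer determines one vertex per slot, and we regard it as an *edge* on these $k$ vertices. Different edges may have the same vertex set.

Each private tuple $z$ has an *owner* vertex. If its atom is in a local block, the owner is that block with the boundary value read from $z$. Otherwise, it is a fixed guard of the atom with the value read from $z$. Every answer that has a witness using $z$ contains the owner of $z$.

### 4.2 Retiring Vertices

Let $v=(\mathcal C,d)$ be a vertex of a local block. A *support* of $v$ is a witness for the atoms of $\mathcal C$ with boundary value $d$. Let $\kappa_t(v)$ be the least total nonnegative weight on private tuples that gives every support at time $t$ weight at least 1. This is a linear program. Removing a private tuple changes $\kappa_t$ only at its owner, and by at most 1.

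Set $h=1+(16/\varepsilon)\ln(nT(T+1)/\delta_0)$. Using independent SVT noise for each such vertex, *retire* $v$ at the first $t$ with

$$\kappa_t(v)>1\quad\text{and}\quad\kappa_t(v)+\nu_t\ge h+\nu_0.$$

A vertex is *active* before it retires. Vertices of plain atoms never retire.

**Lemma 4.1.** *The retirement schedule is $(\varepsilon/2,4\delta_0)$-DP. With probability at least $1-\delta_0$, at every time $t$, every active vertex lies in at most $\mathrm{DS}^{(2nh)}(\mathbf I^{(t)})$ edges.*

*Proof.* For a given vertex, all noises have absolute value below $(h-1)/2$, except with probability $\delta_0/(nT)$. On this event, the condition $\kappa_t(v)>1$ is implied by the other condition, so the rule agrees with SVT. Only the owner of the differing tuple has different inputs on two neighbors. This proves privacy.

At most $nT$ vertices ever have a support, so the event holds for all of them with probability at least $1-\delta_0$. An active block vertex then has $\kappa_t(v)<2h$. Deleting the at most $2nh$ tuples of weight at least $1/n$ destroys all its supports, and hence all its edges. For a vertex of a plain atom, one deletion suffices. □

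### 4.3 Versions

Fix a retirement schedule. The *version* of an existing edge at time $t$ is that edge together with its set of active vertices. We treat a version $e$ as this set, labeled by its edge. Each version is alive during an interval of time.

Order all versions by increasing size, then by the time they become alive, and then by a fixed order on possible answers. Let $H_t$ be the ordered family of versions alive at time $t$. Then $|H_t|=Q(\mathbf I^{(t)})$ and $H_0=\emptyset$. Let $H_t-u$ be the subfamily of versions not containing $u$.

**Lemma 4.2.** *Let $\mathbf I,\mathbf I'$ be neighbors, and let $u$ own the differing tuple. Use on both streams a schedule that can occur on $\mathbf I$. Then $H_t-u=H'_t-u$ as ordered families, for every $t$.*

*Proof.* Edges avoiding $u$ appear at the same times in both streams. This proves the claim while $u$ is active.

Suppose $u$ retires at time $r$. Then $\kappa_r(u)>1$ on $\mathbf I$, so $u$ has a support in both streams from time $r$ on. A block affects the answer set only through its supported boundary values. Hence the answer sets agree at all times $t\ge r$.

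Every version alive at such a time whose edge contains $u$ became alive at time $r$ or later. It therefore became alive at the same time in both streams, so the orders agree too. □

## 5 AVERAGED CLIPPING MECHANISM

### 5.1 Clipping a Random Sample

Fix integers $\tau\ge1$ and $\Lambda\ge2$, and $q\in(0,1)$. Independently *keep* each vertex with probability $q$ and each edge with probability $1/\tau$. A version is *sampled* if its edge and all its active vertices are kept.

The *greedy run* on an ordered family $G$ scans the sampled versions in order. It accepts a version unless one of its vertices is *saturated*, meaning that it already lies in $\Lambda$ accepted versions. A *star* consists of $\Lambda$ sampled versions of $G$ with a common vertex. Define

$$\Psi(G)=\mathbb E[\text{number of saturated vertices}],\qquad \Phi(G)=\mathbb E\sum_{e\text{ accepted}}q^{k-|e|},$$

and let $p(G)$ be the probability that a star exists.

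**Lemma 5.1.** *If $|G|\le M$, then $p(G)\le\Psi(G)$ and $\tau q^{-k}\Phi(G)\le|G|$. If also every vertex lies in at most $\tau$ versions of $G$, then*

$$\Psi(G)\le kM/\Lambda!,\qquad\tau q^{-k}\Phi(G)\ge|G|-kM/\Lambda!.$$

*Proof.* If no vertex becomes saturated, all sampled versions are accepted and there is no star. Since $e$ is sampled with probability $q^{|e|}/\tau$,

$$\tau q^{-k}\Phi(G)=\sum_{e\in G}\Pr[e\text{ accepted}\mid e\text{ sampled}].$$

Among at most $\tau$ edges, $\Lambda$ or more are kept with probability at most $\binom\tau\Lambda\tau^{-\Lambda}\le1/\Lambda!$. Apply this to each of the at most $kM$ vertices to bound $\Psi$. Apply it to the other edges at each vertex of $e$ to bound $\Phi$. □

### 5.2 Stability

We use the same coins at all times. Fix a vertex $u$. Let $X_t$ be the value of the run on $H_t$ minus the value of the run on $H_t-u$. Here "value" is either of the two quantities whose expectations are $\Psi$ and $\Phi$.

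Let $N_t$ be the maximum number of pairwise vertex-disjoint stars in $H_t$. For times $0=t_0<t_1<\dots<t_m\le T$, put

$$\Delta_i=X_{t_i}-X_{t_{i-1}},\qquad s_i=\max(N_{t_{i-1}},N_{t_i}).$$

**Lemma 5.2.** *There is $c_1\ge1$, depending only on $k$, such that for every outcome of the coins and every integer $0\le s\le\Lambda$,*

$$\sum_{i:\,s_i\le s}\Delta_i^2\le\Lambda^{c_1(s+1)}.$$

*Proof.* Call the runs on $H_t$ and $H_t-u$ *calm* if $N_t\le s$. Let $\mathcal K$ be the set of versions accepted in at least one calm run, at any time.

*Step 1: a calm run saturates at most $a=s(k\Lambda)^2$ vertices.* The accepted versions at a saturated vertex form a star with at most $k\Lambda$ vertices. A vertex lies in at most $\Lambda$ accepted versions, and so in at most $k\Lambda$ of these stars. Each of these stars thus meets at most $(k\Lambda)^2$ of them, itself included. More than $a$ saturated vertices would give $s+1$ disjoint stars.

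*Step 2: every vertex lies in at most $D=k\cdot k!\,(a+\Lambda+1)^{k+1}$ members of $\mathcal K$.* A *sunflower* is a family of sets whose pairwise intersections all equal one set, its core. Any family of more than $j!(r-1)^j$ distinct $j$-sets contains a sunflower with $r$ members [20]. If repeated sets are allowed, more than $j!(r-1)^{j+1}$ members suffice, since $r$ equal sets also form a sunflower.

Suppose the bound fails at $v$. Then some $r=a+\Lambda+2$ members of $\mathcal K$ of equal size, all containing $v$, form a sunflower. They belong to distinct edges. Let $e$ be the last of them in the order, and take a calm run, at time $t$, that accepts $e$.

Let $S$ be the set of vertices saturated just before $e$ is scanned, with $u$ added if the run is on $H_t-u$. Then $|S|\le a+1$ and $S\cap e=\emptyset$. So $S$ misses the core, and at least $\Lambda$ other members $e'$ of the sunflower avoid $S$.

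Each such $e'$ became alive no later than $e$. At time $t$, the version of its edge is therefore $e'$ or a proper subset of $e'$. This version is sampled, precedes $e$, and avoids $S$, so the run accepts it. It contains $v$, because $v$ is active at time $t$. Thus $v$ is saturated before $e$ is scanned, a contradiction.

*Step 3: disagreements are local.* Make two vertices adjacent if they share a member of $\mathcal K$, and let $d(v)$ be the distance from $u$. Put $d(e)=\min_{v\in e}d(v)$, which may be infinite.

In a calm run, the saturated vertices take at most $3s$ distinct finite values of $d$. This is because the stars of two saturated vertices whose distances differ by at least 3 are disjoint.

Compare two calm runs. A version is *disputed* if exactly one run accepts it. It is a *source* if, in addition, it is absent from the input of the other run. A disputed version $e$ that is not a source is rejected in one run because of a saturated vertex $v\in e$. The other run accepts fewer than $\Lambda$ earlier versions at $v$. Hence an earlier version containing $v$ is disputed.

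Repeating this links $e$ to a source $e^*$ by a chain in $\mathcal K$, in which consecutive members share a vertex saturated in one of the two runs. If $d(e)$ or $d(e^*)$ is finite, then all distances along the chain are finite. The distances of the shared vertices take at most $6s$ values and change by at most 1 per link. Therefore

$$|d(e)-d(e^*)|\le6s. \tag{2}$$

*Step 4: counting changes.* By Step 2, at most $B=(kD)^{12s+2}$ members of $\mathcal K$ have $d(e)\le12s+1$.

Let $N_t\le s$, and compare the runs on $H_t$ and $H_t-u$. Every source contains $u$, so by (2) every disputed version has distance at most $6s$. Hence $|X_t|\le kB$. Moreover, a vertex at distance above $6s+1$ is saturated in both runs or in neither. So $X_t$ is determined by which members of $\mathcal K$ with $d(e)\le6s+1$ the two runs accept.

Now suppose $s_i\le s$ and $\Delta_i\ne0$. Some member with $d(e)\le6s+1$ is then disputed, either between the runs on $H_{t_{i-1}}$ and $H_{t_i}$, or between the corresponding runs without $u$. By (2), some member with distance at most $12s+1$ is alive at exactly one of the times $t_{i-1},t_i$. A version is alive during an interval, so it serves at most two indices $i$.

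The sum is thus at most $2B(2kB)^2$. Since $s\le\Lambda$, we have $kD\le\Lambda^{O_k(1)}$, and the lemma follows. □

From now on, let $\Lambda\ge2$ be the least integer with $2^\Lambda\ge16kTM$ and $\Lambda!\ge2^\Lambda\Lambda^{c_1}$. Set $\eta=\Lambda^{-c_1}/4$. Then $\Lambda=O(\log T)$ and $kM/\Lambda!\le\eta/4$.

**Theorem 5.3.** *For any vertex $u$, let $\mathcal T=\{t:p(H_t-u)\le\eta\}$. For $F\in\{\Psi,\Phi\}$,*

$$V_{\mathcal T}\big(F(H_t)-F(H_t-u)\big)\le2q/\eta.$$

*Proof.* Take $t_1<\dots<t_m$ in $\mathcal T$. We must bound $(\sum_i(\mathbb E\Delta_i)^2)^{1/2}$. If $u$ is not kept, every $X_t$ is zero. Write $\Pr_u$ and $\mathbb E_u$ for conditioning on $u$ being kept.

By the van den Berg–Kesten inequality [3], an increasing event of probability $p$ on independent coins occurs $j$ times on disjoint sets of coins with probability at most $p^j$. Among $s$ disjoint stars in $H_t$, at least $s-1$ lie in $H_t-u$. They use disjoint sets of coins, none containing the coin of $u$. Hence

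$$\Pr\nolimits_u[s_i\ge s]\le2\eta^{s-1}\qquad\text{for all }s\ge0.$$

For $s\le\Lambda$, Cauchy–Schwarz and Lemma 5.2 give

$$\sum_i\big(\mathbb E_u[\Delta_i\mathbf 1_{s_i=s}]\big)^2\le2\eta^{s-1}\,\mathbb E_u\sum_{i:\,s_i=s}\Delta_i^2\le2\eta^{s-1}\Lambda^{c_1(s+1)}=8\cdot4^{-s}\Lambda^{2c_1}.$$

The square roots of these bounds sum to at most $6\Lambda^{c_1}$. Since $|\Delta_i|\le2kM$ always, the vector $(\mathbb E_u[\Delta_i\mathbf 1_{s_i>\Lambda}])_i$ has norm at most $\sqrt T\cdot4kM\eta^\Lambda\le1$.

By the triangle inequality, the required norm is at most $q(6\Lambda^{c_1}+1)\le2q/\eta$. □

### 5.3 Adaptive Clipping Thresholds

Take $\gamma$ from Lemma 3.1, and set

$$q=\frac{\eta^2}{40\gamma},\qquad\lambda=\frac{5q}{\eta},\qquad\xi=\frac q{4T}.$$

Then $\lambda\gamma=\eta/8$ and $\xi\le\eta/8$.

> **Algorithm 1: AveragedClip.**
>
> For each of the $J$ thresholds $\tau\in\{1,2,4,\dots,M\}$, draw independent sequences $Z^\tau,\bar Z^\tau$ as in Lemma 3.1. At time $t$:
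>
> 1. Update the retirement schedule and compute $H_t$.
> 2. For each $\tau$, compute estimates $\widehat\Psi_t,\widehat\Phi_t$ of $\Psi(H_t),\Phi(H_t)$ by averaging independent greedy runs.
> 3. For each $\tau$ with $\widehat\Psi_t+\lambda Z^\tau_t\le\eta/2$, declare $\tau$ *open* and form the candidate $\tau q^{-k}(\widehat\Phi_t+\lambda\bar Z^\tau_t-1)$.
> 4. Output the maximum of 0 and all candidates.

In line 2 we use enough runs that, for each $\tau$, all $2T$ estimates are within $\xi$ of their targets except with probability $\delta_0$. By Hoeffding's inequality, $O((kM/\xi)^2\log(T/\delta_0))$ runs per estimate suffice. The algorithm therefore runs in polynomial time.

**Theorem 5.4.** *AveragedClip is $(\varepsilon,\delta)$-DP. With probability at least $1-\beta$, its error at every $t\le T$ is at most $5q^{-k}\big(1+\mathrm{DS}^{(2nh)}(\mathbf I^{(t)})\big)$.*

*Proof.* *Privacy.* Fix neighbors $\mathbf I,\mathbf I'$, the owner $u$ of the differing tuple, a schedule that can occur on $\mathbf I$, and a threshold $\tau$. By Lemma 4.2, both streams have the same families $H_t-u$. They therefore have the same set $\mathcal T$ in Theorem 5.3.

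For the analysis, modify the computation at this threshold in two ways. Move each estimate to the nearest point within $\xi$ of its target, and keep $\tau$ closed at all times outside $\mathcal T$.

Outside $\mathcal T$, both streams satisfy $\Psi(H_t)\ge p(H_t)\ge p(H_t-u)>\eta$. So $\tau$ is closed there anyway, provided the estimates are accurate and $\max_t|Z^\tau_t|\le\gamma$. The modification thus changes each output distribution by at most $2\delta_0$ in total variation.

Condition on the modified estimates for both streams, which are independent of $Z^\tau$ and $\bar Z^\tau$. Applying Theorem 5.3 to each stream gives

$$V_{\mathcal T}(\widehat\Psi-\widehat\Psi')\le4q/\eta+4\xi\sqrt T\le\lambda,$$

and the same holds for $\widehat\Phi$. The modified sequence of decisions and candidates is a function of the two noisy sequences restricted to $\mathcal T$. By Lemma 3.1, it is $(2\varepsilon_0,2\delta_0)$-indistinguishable between the streams. This remains true after averaging over the estimates. The unmodified sequence is therefore $(2\varepsilon_0,10\delta_0)$-indistinguishable.

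Composing over the thresholds gives $(\varepsilon/2,10J\delta_0)$ for the fixed schedule. Let $P(\sigma)$ and $P'(\sigma)$ be the probabilities of an output event on the two streams under schedule $\sigma$. For every $\sigma$ that can occur on $\mathbf I$,

$$P(\sigma)\le\min\{1,e^{\varepsilon/2}P'(\sigma)\}+10J\delta_0.$$

Average over the schedule on $\mathbf I$, and apply Lemma 4.1 to the minimum, which takes values in $[0,1]$. This gives $(\varepsilon,(10J+4)\delta_0)$-DP.

*Utility.* Except with probability $(3J+1)\delta_0\le\beta$, the degree bound of Lemma 4.1 holds, all estimates are accurate, and all noise sequences are bounded by $\gamma$. Each noisy estimate is then within $\eta/4$ of its target. By Lemma 5.1, no candidate exceeds $|H_t|=Q(\mathbf I^{(t)})$.

Let $\tau$ be the least threshold that is at least the maximum degree of $H_t$. Then $\tau\le2(1+\mathrm{DS}^{(2nh)}(\mathbf I^{(t)}))$. Lemma 5.1 gives $\Psi(H_t)\le\eta/4$, so $\tau$ is open. Its candidate is at least $Q(\mathbf I^{(t)})-1-2\tau q^{-k}$. □

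## 6 EXTENSIONS

**Self-joins.** As in [9], give each atom its own copy of its relation. Tameness is unchanged, since it depends only on the variables of the atoms and on which atoms are private. Neighbors now differ in at most $n$ tuples, so by group privacy it suffices to use the parameters $(\varepsilon/n,\delta/(3n))$.

Deleting an original tuple deletes all its copies. Hence the downward sensitivity of the copied instance is at most that of the original.

**Infinite streams.** For $i=1,2,\dots$, run a fresh mechanism with horizon $2^i$, and with $\varepsilon,\delta,\beta$ each divided by $2i^2$. It first replays the prefix that has already been answered, and then answers until time $2^i$. Since $\sum_i1/(2i^2)<1$, composition and a union bound apply.

The mechanism in use at time $t$ has $h=O(L_t^3/\varepsilon)$ and $q^{-1}\le L_t^{O(1)}/\varepsilon$. As $k\le n$, Theorem 5.4 yields **Theorem 1.2**. □

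**Predicates.** A fixed predicate on the output variables only removes edges from the hypergraph. The proof of Theorem 1.2 is unaffected.

**Joins without projection.** All atoms are plain, so the query is tame. Each answer has one witness, so $\mathrm{DS}^{(\rho)}\le\rho\,\mathrm{DS}^{(1)}$. The error is then $(L_t/\varepsilon)^{O(1)}(1+\mathrm{DS}^{(1)}(\mathbf I^{(t)}))$, and $\mathrm{DS}^{(1)}$ is at most the local sensitivity, and hence at most the residual sensitivity [7]. This answers the question in [9, Section 5.2] under $(\varepsilon,\delta)$-DP, up to polylogarithmic factors and powers of $1/\varepsilon$. The mechanism of [9] retains pure DP, linear dependence on $1/\varepsilon$, and a much lower running time.

## 7 LOWER BOUND

### 7.1 Reconstruction

Let $m$ be a power of two, and let $\mathsf H$ be an $m\times m$ Hadamard matrix whose first row is all ones. Put $Y_j=\{i:\mathsf H_{ji}=1\}$. For $b\in\{0,1\}^m$, put $y_j=\sum_{i\in Y_j}b_i$.

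**Lemma 7.1** (after [8, 21]). *No mechanism that is $(1,0.1)$-DP with respect to changing one bit can, for every $b$, estimate all $y_j$ within $\sqrt m/20$ with probability at least $0.9$.*

*Proof.* Such estimates give each $(\mathsf Hb)_j=2y_j-y_1$ within $3\sqrt m/20$. Multiplying by $\mathsf H^\top/m$ recovers $b$ with squared $\ell_2$ error at most $9m/400$. Rounding then gets at most $0.09m$ bits wrong.

For uniform $b$, the expected fraction of correct bits is thus at least $0.9\cdot0.91>0.81$. Privacy bounds it by $(e+0.1)/(e+1)<0.76$. □

*Example 7.2.* For $|\pi_A(R(A,B)\bowtie S(B))|$, first insert $S(v_i)$ whenever $b_i=1$. In round $j$, insert $R(a_{ij},v_i)$ for all $i\in Y_j$, which raises the count by $y_j$. Then insert $R(a_{ij},v_{ij})$ and $S(v_{ij})$ for these $i$, which makes the count independent of $b$ again.

The stream has length $T=O(m^2)$. At all times the answers have pairwise disjoint witnesses, so $\mathrm{DS}^{(\rho)}\le\rho$. Yet Lemma 7.1 forces error $\Omega(T^{1/4})$. □

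For a general query, other atoms may have enough influence to hide this signal, and self-joins create unintended answers. The next construction controls both effects.

### 7.2 The Gadget

Let $Q$ be as in Theorem 1.3. We are in case (S) if $Q$ is self-join-free, and otherwise in case (E), where the private atoms have equal arity.

Choose a private atom $\alpha=R(\mathbf x)$ that is neither guarded nor spanning. It lies in a block $\mathcal C$, and there is a variable $A\in\partial\mathcal C\setminus\mathbf x$. Let $f=|\mathbf x\cap\mathbf y|$, so $f<|\mathbf x|$. Call the variables in $\mathbf x$ *inner* and all others *outer*. In case (S), call the variables in $\mathbf x\cap\mathbf y$ *pinned*, and set $\varphi=0$. In case (E), no variable is pinned, and $\varphi=f$.

Values are triples $(X,j,i)$, with a variable $X$ as *color*, a *level* $j\le m$, and an index $i\in[w]$. The integer $w$ will be a large constant power of $m$. Inner colors have levels $j\ge0$, and outer colors have levels $j\ge1$. A pinned color has only the value $(X,0,1)$. Values of equal color and level are *twins*.

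Replace each variable of an atom by a value of that color. The resulting tuple determines its atom. It is *legal* if both of the following hold:

- If it has outer entries, they share one level $\ell$, and each inner entry has level 0 or at least $\ell$.
- If the atom is $\alpha$, at most $f$ entries have level 0.

For $j\in[m]$, let $\mathbf P_j^+$ consist of the legal tuples with all levels at most $j$. Let $\mathbf P_j\subseteq\mathbf P_j^+$ consist of those whose inner entries have levels below $j$. Then $\mathbf P_j^+\subseteq\mathbf P_{j+1}$. The *secret* is the tuple $z=R\big((X,0,1)_{X\in\mathbf x}\big)$, which is not legal.

Write $Q$ as the product of its connected parts $Q_1,Q_2,\dots$, with $\alpha$ in $Q_1$. Let $U_s=w^{d_s}$, where $d_s$ is the number of unpinned output variables of $Q_s$. Write $a\lesssim b$ for $a\le m^{O(1)}b$, with the factor independent of $w$.

**Lemma 7.3.** *Suppose $w$ exceeds $m$ times the maximum arity. For all $s$ and $j$:*

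1. *$U_s\le Q_s(\mathbf P_j^+)\le Q_s(\mathbf P_j^++z)\lesssim U_s$.*
2. *Deleting at most $m$ private tuples from $\mathbf P_j$ or $\mathbf P_j^+$ destroys $\lesssim U_sw^{-\varphi-1}$ answers of $Q_s$, and none if $Q_s$ has no output variable.*
3. *$Q_s(\mathbf P_j^++z)-Q_s(\mathbf P_j^+)\lesssim U_sw^{-\varphi-1}$.*
4. *$Q_1(\mathbf P_j+z)-Q_1(\mathbf P_j)\ge U_1w^{-\varphi}$.*

*Proof.* There are $O(mw)$ values, and in case (S) every witness maps each variable to its own color. So $Q_s$ has $\lesssim U_s$ answers. Likewise, $\lesssim U_sw^{-\varphi-1}$ of them take prescribed values on $\varphi+1$ given unpinned output variables.

(1) Map the pinned variables to their unique values, and every other variable to any value of its color at level $j$. Each such map is a witness in $\mathbf P_j^+$.

(2) Take a witness, and replace the value of each hidden variable by a twin that occurs in no deleted tuple. This is again a witness for the same answer. It can use a deleted tuple only through a private plain atom.

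Such an atom has at least $\varphi+1$ unpinned variables. In case (E), this is because its arity is $|\mathbf x|>f$. In case (S), it has a variable outside $\mathbf x$, because $\alpha$ is not guarded. Now sum over the $O(m)$ choices of atom and deleted tuple.

(3) Take a witness in $\mathbf P_j^++z$. Move each hidden variable whose value has level 0 to a value of the same color at level $j$. Legal images stay legal. An atom that was mapped to $z$ now has a legal image, unless it has more than $f$ output variables.

In case (S) the exception cannot occur, since only $\alpha$ maps to $z$. In case (E) it prescribes $f+1$ coordinates of the answer.

(4) Assign $(X,0,1)$ to each inner output variable $X$. Assign to each outer output variable of $Q_1$ any level-$j$ value of its color. There are $U_1w^{-\varphi}$ such assignments. Treating the hidden variables in the same way extends each to a witness in $\mathbf P_j+z$.

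Suppose one of them has a witness $g$ in $\mathbf P_j$. Let $\sigma$ send each variable of $Q_1$ to the color of its value under $g$. Then $\sigma$ sends atoms to atoms and fixes the output variables. Since $Q_1$ is connected and contains $A$, the image of $\sigma$ lies in $Q_1$. Extended by the identity, $\sigma$ is an endomorphism of $Q$, so it is bijective. Its inverse is a power of $\sigma$, and hence also an endomorphism. Replacing $g$ by $g\circ\sigma^{-1}$, we may assume that $g$ maps each variable to its own color.

In $\mathcal C$, take a sequence of atoms from one containing $A$ to $\alpha$, with consecutive atoms sharing a hidden variable. Let $X$ be the first of these shared variables that is inner. The variable $A$ has level $j$. By legality and induction, so do all the shared variables before $X$. Thus $X$ occurs in a tuple with an outer entry of level $j$.

As $\mathbf P_j$ has no inner value of level $j$ or more, $X$ has level 0. The image of $\alpha$ then has at least $f+1$ entries of level 0, a contradiction. □

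### 7.3 Proof of Theorem 1.3

Use $2m$ copies of the gadget on disjoint domains. Copies $m+1,\dots,2m$ are padding. At step $i\le m$, insert the secret of copy $i$ if $b_i=1$, and $\perp$ otherwise. Then, in round $j=1,\dots,m$, insert the tuples needed to bring:

- the legal part of each copy $i\in Y_j$ to $\mathbf P_j$;
- the legal part of each copy $i\in[m]\setminus Y_j$ to $\mathbf P_j^+$;
- each padding copy to $\mathbf P_j^++z$.

Only the first $m$ steps depend on $b$, so changing one bit gives a neighboring stream.

Consider the end of round $j$. By Lemma 7.3(1, 2), each part without output variables has count 1, even after $m$ deletions. We ignore these parts. For every other part, the count is the sum of its counts on the copies.

Let $K_s$ be the count of $Q_s$ when $b=0$, and put

$$\theta_s=\frac{Q_s(\mathbf P_j+z)-Q_s(\mathbf P_j)}{K_s},\qquad\theta=\sum_s\theta_s,\qquad K=\prod_sK_s.$$

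The padding gives $\theta_s\le1/m$. Lemma 7.3(1, 4) gives $U_s\le K_s\lesssim U_s$, $w^{-\varphi}\lesssim\theta$, and $\theta K\ge1$. We can therefore take $w$ to be a constant power of $m$ so large that the bounds in Lemma 7.3(2, 3) are at most $\theta K_s/m$, for all $s$ and all rounds.

The count of $Q_s$ is now $K_s(1+\theta_sy_j)$ plus a term in $[0,\theta K_s]$. In particular, it is $O(K_s)$. Deleting $r\le m$ private tuples touches at most $r$ copies. In each, it destroys at most the answers that need the secret and those counted in Lemma 7.3(2). Together these number at most $2\theta K_s$.

Let $G(y)=K\prod_s(1+\theta_sy)$, a function that does not depend on $b$. Multiplying the parts, we obtain

$$|Q-G(y_j)|=O(\theta K),\qquad\mathrm{DS}^{(r)}=O(r\theta K),\qquad G(y+1)-G(y)\ge\theta K\quad(y\ge0).$$

Suppose a mechanism has error at most $r(1+\mathrm{DS}^{(r)})$ at all times, with $r=m^{1/5}$. Its output at the end of round $j$ is within $O(r^2\theta K)$ of $G(y_j)$. Choose the integer $y\in[0,m]$ for which $G(y)$ is nearest to this output. This recovers $y_j$ within $O(m^{2/5})$, which is below $\sqrt m/20$ for large $m$. By Lemma 7.1, a $(1,0.1)$-DP mechanism cannot do this with probability $0.9$ on every stream.

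The stream has length $m^{O(1)}$. Given $T$, take the largest power of two $m$ for which it fits, and pad with $\perp$. Then $r\ge T^c$ for a constant $c>0$. □

## 8 OPEN PROBLEMS

Theorem 1.3 does not cover queries that have both self-joins and private atoms of different arities. We do not know whether tameness is necessary for them. Unions of queries and schemas with key constraints also remain unclassified.

It is open whether Theorem 1.2 holds for all tame queries under pure DP. Finally, our logarithmic factors and running time have large exponents, and a practical mechanism with the same guarantee remains to be found.

## REFERENCES

[1] I. Aden-Ali, A. Sealfon, A. Smith, T. Steinke, and J. Ullman. 2026. Node differential privacy via node-stable graph projections. arXiv:2611.33672.

[2] B. Aryanfard, M. Henzinger, D. Saulpic, and A. R. Sricharan. 2025. Improved lower bounds for privacy under continual release. Preprint.

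[3] J. van den Berg and H. Kesten. 1985. Inequalities with applications to percolation and reliability. *J. Appl. Probab.* 22.

[4] J. van den Berg and C. Maes. 1994. Disagreement percolation in the study of Markov fields. *Ann. Probab.* 22.

[5] T.-H. H. Chan, E. Shi, and D. Song. 2011. Private and continual release of statistics. *ACM TISSEC* 14.

[6] A. K. Chandra and P. M. Merlin. 1977. Optimal implementation of conjunctive queries in relational data bases. In *STOC*.

[7] W. Dong and K. Yi. 2021. Residual sensitivity for differentially private multi-way joins. In *SIGMOD*.

[8] I. Dinur and K. Nissim. 2003. Revealing information while preserving privacy. In *PODS*.

[9] W. Dong, Z. Chen, Q. Luo, E. Shi, and K. Yi. 2024. Continual observation of joins under differential privacy. *Proc. ACM Manag. Data* 2(3), Article 128.

[10] W. Dong, J. Fang, K. Yi, Y. Tao, and A. Machanavajjhala. 2022. R2T: Instance-optimal truncation for differentially private query evaluation with foreign keys. In *SIGMOD*.

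[11] W. Dong, Q. Luo, and K. Yi. 2023. Continual observation under user-level differential privacy. In *IEEE S&P*.

[12] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. 2010. Differential privacy under continual observation. In *STOC*.

[13] C. Dwork and A. Roth. 2014. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.* 9.

[14] J. Fang, W. Dong, and K. Yi. 2022. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. In *CCS*.

[15] C. Freire, W. Gatterbauer, N. Immerman, and A. Meliou. 2015. The complexity of resilience and responsibility for self-join-free conjunctive queries. *PVLDB* 9.

[16] P. Jain, I. Kalemaj, S. Raskhodnikova, S. Sivakumar, and A. Smith. 2023. Counting distinct elements in the turnstile model with differential privacy under continual observation. In *NeurIPS*.

[17] P. Jain, S. Raskhodnikova, S. Sivakumar, and A. Smith. 2023. The price of differential privacy under continual observation. In *ICML*.

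[18] P. Jain, A. Smith, and C. Wagaman. 2024. Time-aware projections: Truly node-private graph statistics under continual observation. In *IEEE S&P*. arXiv:2403.04630.

[19] B. Kimelfeld, J. Vondrák, and R. Williams. 2012. Maximizing conjunctive views in deletion propagation. *ACM TODS* 37.

[20] P. Erdős and R. Rado. 1960. Intersection theorems for systems of sets. *J. London Math. Soc.* 35.

[21] C. Dwork and S. Yekhanin. 2008. New efficient attacks on statistical disclosure control mechanisms. In *CRYPTO*.
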